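# A Threshold Theorem for Line Failure Localization in Meshed Power Systems with Operating Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** A line failure generally changes power flows throughout a meshed grid, and known guarantees of exact localization rely on special topologies such as tree partitions. In this work, we show that operating margin can replace topology. Consider any DC network in which every line has normalized headroom $\varepsilon$ and every bus can ramp its injection to zero while keeping a two-sided reserve $\varepsilon$. After any set of line failures, there is an equilibrium that respects all limits and leaves every angle, flow and injection unchanged outside a family of zones. A zone with $k$ failures has diameter at most $35k/\varepsilon^2$, and this order is optimal.

On networks of bounded degree we then prove a threshold theorem. If lines fail independently with probabilities below a constant that does not depend on the number $n$ of buses, all zones have diameter $O(\log n)$ with high probability. The worst-case threshold is $\Theta(\varepsilon^{2\nu})$ for networks of dimension $\nu\ge2$, and $\exp(-\Theta(\varepsilon^{-2}))$ for any fixed degree bound of at least five. The positive results extend to lossy AC networks that can be wound down with margin and, under local structural conditions, to DC networks whose loads can only be shed. All guarantees concern equilibria.

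## I. Introduction

When a transmission line trips, Kirchhoff's laws can spread its flow over distant parts of the network. Operators guard against the resulting overloads by checking a list of contingencies, each involving a few lines. But if every line is unavailable with a small fixed probability, the number of simultaneous outages grows in proportion to the grid. It is therefore natural to ask whether a large grid can deal with all of its failures locally.

Liang, Guo, Zocca, Low and Wierman [1] obtained a localization guarantee by combining the Unified Controller (UC) [3] with balancing areas connected in a tree [2]. If the UC optimization remains feasible, areas not touched by a failed line keep their operating points. This approach has three limitations. Tie-lines must be switched off to create the tree. For *critical* failures, where the optimization is infeasible, nothing bounds how far the response spreads. And the guarantee is empty once every area contains a failure. Whether failures can be provably localized without creating single points of failure was later posed as an open question in [4], and answered there for special interfaces between two sub-grids.

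**Contributions of this paper:** *We prove that, in a network with operating margins and sheddable injections, every set of line failures can be localized exactly at equilibrium. If degrees are bounded, the affected zones stay small even when a small constant fraction of all lines fails at random.* No healthy line is switched off. We also determine how the worst-case zone size and tolerable failure rate scale with the margin.

Section II describes the model. Section III replaces fixed balancing areas by zones grown around the failures, and Section IV states the control strategy and the main theorems. In Section V we show that a zone that could mitigate its failures, with margin, given unlimited outside help can also do so with none. Section VI treats random failures, and Section VII proves matching lower bounds. The appendices cover AC power flow and networks where only some buses hold reserves.

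Exact localization has previously been obtained from cut vertices and bridges [2], [6], [7] and from rank-one interfaces [4], [5]. Load shedding policies such as [8] apply to any topology but do not bound the affected region. Exponential decay of sensitivity [9] gives approximate locality for small perturbations, under regularity conditions on the active constraints. System level synthesis [10] imposes locality on a linear system as a design constraint, whose feasibility must be checked. Percolation thresholds are known for models in which failures spread between neighboring lines [11]. To our knowledge, no localization threshold has been proved under the power flow equations with line limits.

Two of our tools come from other fields. The zone construction and the pruning argument of Lemma 5 adapt the prize-collecting moat growth of Goemans and Williamson [12]; similar growth drives the union-find decoder [13], [14]. Counting connected sets with a high density of faults is standard in threshold theorems for quantum codes [15], [16]. The link between these tools and power flow is the interpolation in Lemma 8.

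## II. Network and Failure Model

### A. Post-contingency Equilibrium

We use the equilibrium model of [1]. The network is a connected graph $\mathcal G=(\mathcal N,\mathcal E)$ with $n\ge2$ buses and susceptances $B_e>0$. Let $b_j$ be the sum of $B_e$ over the lines at bus $j$. Distances, diameters and neighbors always refer to the intact graph $\mathcal G$.

The network starts at a DC power flow solution with angles $\theta^{\rm pre}$, flows $f^{\rm pre}$ and injections $p^{\rm pre}$. A set $\mathcal F\subseteq\mathcal E$ of lines then fails, possibly disconnecting the network. Let $C$ and $B$ be the incidence and diagonal susceptance matrices of the surviving lines. Let $r_j$ be the net pre-contingency flow out of bus $j$ on failed lines.

**Definition 1.** A ***response*** is a triple $(\theta,d,f)$ of angle, injection and flow deviations satisfying
$$r+d=Cf,\qquad f=BC^T\theta. \tag{1}$$
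It is ***secure*** if, for all surviving lines $e$ and all buses $j$,
$$\underline f_e\le f_e\le\overline f_e,\qquad \underline d_j\le d_j\le\overline d_j. \tag{2}$$

As in [1], transient overloads are tolerated and lines trip only when overloaded at equilibrium. A secure response therefore ends the cascade.

### B. Operating Margins

Fix an angle scale $\gamma>0$ such that $|\underline f_e|,|\overline f_e|\le\gamma B_e$ for all $e\in\mathcal E$, and let $0<\varepsilon\le1$.

**Definition 2.** A flow deviation $f_e$ has ***margin*** $\varepsilon$ if both $f_e\pm\varepsilon\gamma B_e$ lie in $[\underline f_e,\overline f_e]$. An injection deviation $d_j$ has margin $\varepsilon$ if both $d_j\pm\varepsilon\gamma b_j$ lie in $[\underline d_j,\overline d_j]$.

We use two assumptions, neither of which involves $\mathcal F$.

**M1:** The pre-contingency point $f=0$, $d=0$ has margin $\varepsilon$ at every line and bus.

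**M2:** The shutdown point $f=-f^{\rm pre}$, $d=-p^{\rm pre}$ has margin $\varepsilon$ at every line and bus.

M1 provides headroom on lines and a small two-sided reserve at buses. M2 says that in an emergency each bus can curtail its generation or shed its load, and still keep that reserve. The margins may be far smaller than the flow on a failed line.

### C. Localization

**Definition 3.** Consider a family of disjoint sets of buses, called *zones*. A bus is *interior* if it lies in a zone that contains all its neighbors.

- A response is ***confined*** to the zones if the ends of all failed lines are interior and $\theta_j=0$ at every non-interior bus.
- The zones are ***$R$-dense*** if each has at least two buses, and any two buses of the same zone lie on a connected set of lines $W$ with $|W|\le R\,|W\cap\mathcal F|$.

By (1), a confined response has $f_e=0$ on every line not contained in a single zone, and $d_j=0$ at every bus outside the zones. These are the conclusions obtained in [1] for bridges and for areas without failures. Here a zone may have any number of tie-lines.

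A random set $\mathcal F$ is *$\rho$-bounded* if $\Pr(U\subseteq\mathcal F)\le\rho^{|U|}$ for every $U\subseteq\mathcal E$. This covers independent failures with probabilities at most $\rho$, as well as some correlated ones. A graph has *growth $(A,\nu)$* if the degrees in every ball of radius $t\ge1$ sum to at most $At^\nu$. We call $\nu$ its dimension.

## III. The Zone Decomposition

### A. Growing the Zones

Give each failed line $T\ge1$ tokens, and mark the failed lines. Then repeat the following round until no tokens remain.

1. The *clusters* of the round are the bus sets of the connected components formed by the marked lines. An isolated bus is a cluster.
2. A cluster is *active* if one of its failed lines still has a token.
3. Simultaneously, every active cluster spends one such token and marks all lines with exactly one end in the cluster.

The zones are the final components that contain a failed line. Clusters only merge, so any two clusters, from any rounds, are nested or disjoint.

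For $e\in\mathcal F$, let $S_{e,1}\subseteq\dots\subseteq S_{e,T}$ be the clusters that spent the tokens of $e$. Define
$$\chi_e=\frac1T\sum_{t=1}^T\mathbf 1_{S_{e,t}},\qquad S=\bigcup_{e\in\mathcal F}S_{e,T}.$$

**Lemma 4.** *Every bus of $S$ is interior, and $\chi_e=1$ at both ends of $e$. For every line $(i,j)$,*
$$\sum_{e\in\mathcal F}|\chi_e(i)-\chi_e(j)|\le\frac2T, \tag{3}$$
*and the sum is zero if $(i,j)\in\mathcal F$.*

*Proof.* A cluster that spends a token of $e$ contains both ends of $e$, and it merges with all its neighbors. This gives the first two claims.

A token contributes $1/T$ to (3) only if the cluster spending it contains exactly one of $i,j$. After that round the line is marked, so no later cluster separates its ends. Within the round, at most two clusters do. A failed line is marked from the start. ∎

The bound (3) does not grow with the number of failures. This allows many failures to share the same margin.

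### B. Size of the Zones

**Lemma 5.** *The zones are $(2T+1)$-dense.*

*Proof.* Call the clusters of the first round *atoms*, and contract each atom to a node. Build a forest on the atoms by adding, in each round, a maximal set of newly marked lines that creates no cycle. Every cluster, and every zone, then spans a subtree. Call a cluster *dead* if it is inactive in some round.

Fix distinct buses $u,v$ of a zone $Z$. Consider the subtrees $X$ that contain $u,v$ and for which $Z\setminus X$ is a union of dead clusters. The whole tree on $Z$ is one of them. Take a minimal one, and let $m$ be the number of failed lines in its atoms.

First, we show that clusters meeting $X$ spend at most $Tm$ tokens in total. Let $e$ be a failed line of $Z$ outside $X$. It lies in a dead cluster $D$ disjoint from $X$. Any cluster that contains $e$ and meets $X$ strictly contains $D$. It was therefore formed after $D$ became inactive, when $e$ had no tokens left. So clusters meeting $X$ spend only tokens of the $m$ failed lines in $X$.

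Next, fix a round and contract each of its clusters within $X$. The result is a tree $X'$, with, say, $a$ active nodes. We claim that at most $2a$ edges of $X$ are marked in this round. This is clear if $X'$ has one node.

Otherwise, an inactive node containing neither $u$ nor $v$ cannot be a leaf of $X'$, since deleting it would contradict minimality. The inactive nodes thus contribute at least $-2$ to the identity $\sum(\deg-2)=-2$ for $X'$. Hence the degrees of the active nodes sum to at most $2a$. Every edge marked in this round touches an active node, which proves the claim.

Summing over rounds, $X$ has at most $2Tm$ edges. Together with the $m$ failed lines in its atoms, they form a connected set $W$ through $u$ and $v$ with $|W|\le(2T+1)m$. ∎

## IV. Proposed Control Strategy: Summary

### A. Zoning Phase

Once the failures are detected, grow the zones with
$$T=\lceil16/\varepsilon^2\rceil,\qquad R=2T+1\le35/\varepsilon^2. \tag{4}$$
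This step uses only the topology and the locations of the failures.

### B. Control Phase

Given convex costs $c_j$, each zone $Z$ solves
$$
\begin{aligned}
\min_{\theta,d,f}\quad&\sum_{j\in Z}c_j(d_j)\\
\text{s.t.}\quad&\text{(1) and (2) hold at the buses and surviving lines of }Z,\\
&\theta_j=0\text{ unless }j\text{ is an interior bus of }Z.
\end{aligned} \tag{5}
$$
This is the UC optimization of [1] on the zone, with fixed boundary angles in place of the area control error constraint. Different zones alter disjoint sets of buses and lines. Under M1, their solutions therefore add up to a secure confined response.

A zone may first try (5) with its normal control limits, and allow load shedding only if that fails. Proposition 9 gives a condition under which the first attempt succeeds.

### C. Guarantees

**Theorem 6.** *Assume M1 and M2, and let $R$ be as in (4). For every $\mathcal F$, problem (5) is feasible in every zone, so there is a secure response confined to the zones. Moreover:*

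*(a) A zone containing $k$ failed lines has diameter at most $Rk$.*

*(b) Put $K=(2\Delta)^{2R+1}$ if $\mathcal G$ has maximum degree at most $\Delta$, or $K=AR^\nu\sum_{t\ge1}t^\nu e^{3-t}$ if $\mathcal G$ has growth $(A,\nu)$. Let $\mathcal F$ be $\rho$-bounded with $\rho\le1/(2K)$. Then each bus lies in a zone with probability at most $2K\rho$. For $0<\delta<1$, with probability at least $1-\delta$, every zone has diameter less than $R\log_2(2n/\delta)$.*

In the setting of (b), the expected fraction of demand that is shed is at most $2K\rho$. If the growth is polynomial, then with high probability each problem (5) has polylogarithmic size.

To state the converse, fix a class of graphs. Call $\rho$ *tolerable* if the following holds for every sequence of networks in the class that satisfy M1 and M2 and have $n\to\infty$. Whenever lines fail independently with probabilities at most $\rho$, there is, with probability tending to one, a secure response confined to some zones of diameter $O(\log n)$. Let $\rho_c(\varepsilon)$ be the supremum of the tolerable values.

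**Theorem 7.** *As $\varepsilon\to0$:*

*(a) For graphs of growth $(A,\nu)$, with a fixed integer $\nu\ge2$ and fixed $A\ge2\nu3^\nu$, we have $\rho_c(\varepsilon)=\Theta(\varepsilon^{2\nu})$.*

*(b) For graphs of degree at most a fixed $\Delta\ge5$, we have $\rho_c(\varepsilon)=\exp(-\Theta(\varepsilon^{-2}))$.*

*(c) For every $k\ge1$, there are a network of maximum degree four satisfying M1 and M2 and a set of $k$ failures for which every secure confined response needs a zone of diameter $\Omega(k/\varepsilon^2)$.*

The impossibility statements apply to all choices of zones and all secure responses, including centrally computed ones.

## V. Localizing Arbitrary Failures

Suppose some response with angles $\varphi$ mitigates the failures but is not local. Multiplying $\varphi$ by a cutoff function creates flow errors proportional to $\varphi$ itself, which can be large. We instead cut off its level sets one at a time. Each failure is responsible only for a band of levels of width $O(\gamma/\varepsilon)$ around its own ends.

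**Lemma 8.** *Let $\varphi\in\mathbb R^n$, $\gamma>0$ and $T\ge16/\varepsilon^2$. There are $\theta\in\mathbb R^n$ and $\sigma\in[0,1]^n$, both zero outside $S$, with $\sigma=1$ at the ends of failed lines, such that every line $(i,j)$ with $|\varphi_i-\varphi_j|\le\gamma$ satisfies, in either orientation:*

*(a) $|\sigma_i-\sigma_j|\le\varepsilon$;*

*(b) $|\theta_i-\theta_j-\sigma_i(\varphi_i-\varphi_j)|\le\varepsilon\gamma$;*

*(c) $\theta_i-\theta_j=\varphi_i-\varphi_j$ if $(i,j)\in\mathcal F$.*

*Proof.* Assume $\mathcal F\neq\emptyset$, as otherwise $\theta=\sigma=0$ works. For $e=(u,v)\in\mathcal F$, let $I_e$ be the set of reals within $\gamma/2$ of $\varphi_u$ or $\varphi_v$. Put
$$\psi_e(\tau)=\max\Big\{0,\,1-\frac{\varepsilon}{2\gamma}\operatorname{dist}(\tau,I_e)\Big\}.$$
Then $\int\psi_e\le2(\gamma+2\gamma/\varepsilon)\le6\gamma/\varepsilon$. Define
$$a_j(\tau)=\max_{e\in\mathcal F}\chi_e(j)\psi_e(\tau),\qquad
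\sigma_j=a_j(\varphi_j),\qquad
\theta_j=\int_{-\infty}^{\varphi_j}a_j(\tau)\,d\tau .$$
Each $a_j$ takes values in $[0,1]$ and has Lipschitz constant at most $\varepsilon/(2\gamma)$. It vanishes if $j\notin S$, and it equals one on $I_e$ if $j$ is an end of $e$.

For any line $(i,j)$ we have $|a_i-a_j|\le\sum_e|\chi_e(i)-\chi_e(j)|\,\psi_e$. So (3) gives
$$\sup|a_i-a_j|\le\frac2T,\qquad\int|a_i-a_j|\le\frac{12\gamma}{\varepsilon T}\le\frac34\varepsilon\gamma. \tag{6}$$
Thus $|\sigma_i-\sigma_j|\le\varepsilon/2+2/T\le\varepsilon$, which is (a).

For the remaining claims, write
$$\theta_i-\theta_j=\int_{\varphi_j}^{\varphi_i}a_i+\int_{-\infty}^{\varphi_j}(a_i-a_j).$$
By the Lipschitz bound, the first term is within $\varepsilon\gamma/4$ of $\sigma_i(\varphi_i-\varphi_j)$. Bounding the second term by (6) proves (b). If $(i,j)\in\mathcal F$, then $a_i=a_j$ by Lemma 4, and this function equals one between $\varphi_j$ and $\varphi_i$. This proves (c). ∎

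Near each bus, the new angle differences are thus nearly a fixed multiple of the old ones, and the multiple drifts from one at the failures to zero at the zone boundary.

An *assisted response* of a zone $Z$ is a vector of angles $\theta^*\in\mathbb R^Z$ with two properties:

- $f^*_e=B_e(\theta^*_i-\theta^*_j)$ has margin $\varepsilon$ on every surviving line $e=(i,j)$ inside $Z$;
- $d^*_j=(Cf^*)_j-r_j$ has margin $\varepsilon$ at every interior bus of $Z$.

The other buses of $Z$ are unconstrained, so they may draw unlimited power from outside. Any network-wide response with margin $\varepsilon$ restricts to an assisted response of every zone.

**Proposition 9.** *Assume M1. If $Z$ has an assisted response, then (5) is feasible. It has a feasible point with $|d_j|\le|d^*_j|+\varepsilon\gamma b_j$ at the interior buses of $Z$, and $|d_j|\le\varepsilon\gamma b_j$ at its other buses.*

*Proof.* Apply Lemma 8 with $\varphi=\theta^*$ on $Z$ and $\varphi=0$ elsewhere. Then set $\theta$ to zero outside $Z$. By Lemma 4, $\theta$ is supported on the interior of $Z$, so lines leaving $Z$ have zero flow deviation.

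Let $e=(i,j)$ be a surviving line inside $Z$. Since $f^*_e$ is within its limits, $|\varphi_i-\varphi_j|\le\gamma$. Lemma 8(b) gives
$$|f_e-\sigma_if^*_e|\le\varepsilon\gamma B_e .$$
The value $\sigma_if^*_e$ is a convex combination of $0$ and $f^*_e$, so it has margin $\varepsilon$. Hence $f_e$ satisfies (2).

Let $j\in Z$ be interior. Summing Lemma 8(b) over the surviving lines at $j$, with weights $B_e$, yields
$$|(Cf)_j-\sigma_j(r_j+d^*_j)|\le\varepsilon\gamma b_j .$$
If $r_j\neq0$, then $j$ is an end of a failed line and $\sigma_j=1$. Therefore $d_j=(Cf)_j-r_j$ is within $\varepsilon\gamma b_j$ of $\sigma_jd^*_j$, and (2) follows as before.

At a non-interior bus of $Z$ we have $\sigma_j=r_j=0$. The same sum gives $|d_j|\le\varepsilon\gamma b_j$, which M1 allows. ∎

In particular, a non-critical failure that the whole grid could handle with margin can be handled inside its zones, under the same control limits. No bus adjusts by more than it would have in the global response, apart from its small reserve.

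*Proof of Theorem 6, feasibility and part (a).* Take $\theta^*=-\theta^{\rm pre}$. Then $f^*=-f^{\rm pre}$ on surviving lines, and $d^*=-p^{\rm pre}$ by the definition of $r$. By M2, this is an assisted response of every zone, so Proposition 9 applies. The set $W$ constructed in Lemma 5 lies inside the zone, so it has at most $Rk$ lines. This proves (a). ∎

## VI. Localizing Random Failures

Part (a) alone does not control random failures, because a zone may absorb more failures as it grows. Density is the stronger property that we need: a large zone requires many failures along one short tour.

**Proposition 10.** *Let $R\ge1$, let $K$ be as in Theorem 6(b), and let $\mathcal F$ be $\rho$-bounded with $K\rho\le1/2$. Consider any rule that assigns $R$-dense zones to $\mathcal F$. For every bus $u$ and every $t>0$,*
$$\Pr\big(u\text{ shares a zone with a bus at distance}\ge t\big)\le2(K\rho)^{\lceil t/R\rceil}. \tag{7}$$

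*Proof.* On this event, $u$ lies on a connected set $W$ containing $m$ failed lines, with $t\le|W|\le Rm$. Take a closed walk from $u$ that traverses every line of $W$ twice. List the failed lines $e_1,\dots,e_m$ in order of first traversal, and let $x_i$ be the bus from which $e_i$ is first entered. With $x_0=u$,
$$\sum_{i=1}^m\operatorname{dist}(x_{i-1},x_i)\le2Rm .$$
For any $\beta>0$, the indicator of this inequality is at most $\exp\big(2\beta Rm-\beta\sum_i\operatorname{dist}(x_{i-1},x_i)\big)$. The number of possible sequences $(x_i,e_i)_{i\le m}$ is therefore at most $K_\beta^m$, where
$$K_\beta=e^{2\beta R}\max_x\sum_{v\in\mathcal N}\deg(v)\,e^{-\beta\operatorname{dist}(x,v)} .$$

For maximum degree $\Delta$, take $\beta=\ln(2\Delta)$. The sum is then at most $2\Delta$. For growth $(A,\nu)$, take $\beta=1/R$ and group the buses into shells of width $R$. The sum is then at most $\sum_{i\ge1}A(iR)^\nu e^{1-i}$. In both cases $K_\beta\le K$.

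The $m$ distinct lines of a given sequence all fail with probability at most $\rho^m$. Summing $(K\rho)^m$ over $m\ge\lceil t/R\rceil$ proves (7). ∎

Theorem 6(b) follows from Lemma 5 and (7). Take $t=1$ for the first claim. For the second, take $t=R\log_2(2n/\delta)$ and a union bound over $u$. Since $R\le35/\varepsilon^2$, this also gives the lower bounds on $\rho_c$ in Theorem 7.

## VII. Worst-case Networks

We now prove the rest of Theorem 7. The exponent two has a physical explanation. Bringing a through-flow to zero ahead of a failed line takes about $1/\varepsilon$ buses and builds up an angle shift of order $1/\varepsilon$. Line limits allow that shift to be removed only at rate $O(\varepsilon)$ per line.

### A. Construction

Let $H$ be a connected $D$-regular bipartite graph with sides $Y$ and $Y'$. The buses are the pairs $(x,y)$ with $x\in\{0,\dots,L\}$ and $y\in H$. *Transverse* lines form a copy of $H$ at each $x$. The *longitudinal* line at $(x,y)$ joins that bus to $(x+1,y)$.

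Set $B_e=1$ and $\theta^{\rm pre}(x,y)=-x$. Longitudinal lines carry one unit, transverse lines carry nothing, and injections are nonzero only at $x=0$ and $x=L$.

Let $h=3\varepsilon$, and give each line the thermal rating $|f^{\rm pre}_e|+h$. Let $d_j$ range over the values within $hb_j$ of the interval between $0$ and $-p^{\rm pre}_j$. For $h\le1$, M1 and M2 hold with $\gamma=3$. From now on $D$ is fixed, $h$ is sufficiently small, and
$$q=\Big\lfloor\frac1{8(D+1)h}\Big\rfloor .$$

Only longitudinal lines with $x$ even and $y\in Y$ will fail. Call these lines *exposed*. A *forward step* crosses a transverse line, or goes from $(x,y')$ to $(x+1,y')$ with $y'\in Y'$.

**Lemma 11.** *In any secure response, $\theta$ decreases by at most $h$ in a forward step. If the line at $(x,y)$ has failed, $x\ge2q$, and $y'$ is adjacent to $y$ in $H$, then*
$$\theta(x,y')-\theta(x-2q,y')\ge q/4. \tag{8}$$

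*Proof.* The first claim is the line rating. For the second, let $g(x,y)$ be the total post-contingency flow on the longitudinal line at $(x,y)$, with $g=0$ on failed lines. At a bus with $0<x<L$, the injection is at most $(D+2)h$ in absolute value, and the transverse flows total at most $Dh$. Thus
$$|g(x,y)-g(x-1,y)|\le2(D+1)h .$$
Starting from the failed line, we get $g(x-i,y)\le1/2$ for $1\le i\le2q$.

For the $q$ odd values of $i$, the line at $(x-i,y)$ survives, so $\theta$ increases along it by at least $1/2$. By the transverse ratings, $\theta$ increases along the parallel line at $(x-i,y')$ by at least $1/2-2h$. Each of the other $q$ steps loses at most $h$. The total gain is at least $q(1/2-3h)\ge q/4$. ∎

*Proof of Theorem 7(c).* Let $H$ be a four-cycle. Fail the lines at $(x_0+2qi,y)$ for $i=1,\dots,k$, where $x_0$ is even, $y\in Y$, and both ends of the network are far away. By (8), for a neighbor $y'$ of $y$,
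$$\theta(x_0+2qk,y')\ge kq/8\qquad\text{or}\qquad\theta(x_0,y')\le-kq/8 .$$
Follow the longitudinal lines at $y'$, forward in the first case and backward in the second. Then $\theta$ stays nonzero for at least $kq/(8h)-1=\Omega(k/\varepsilon^2)$ steps. In a confined response, a path on which $\theta\ne0$ lies in a single zone. ∎

### B. Failure of Localization above the Threshold

Let $s=4\lfloor q/(128h)\rfloor$. Then $s=\Theta(\varepsilon^{-2})$, $s\ge4q$ and $2sh\le q/16$. Let $w$ be the minimum, over $y'\in Y'$, of the number of vertices of $Y$ within distance $s$ of $y'$ in $H$.

**Proposition 12.** *Let $L=4Ms$ with $M\ge2$, and let the exposed lines fail independently with probability $\rho\ge4/(sw)$. With probability $1-O(e^{-M/50})$, every secure response has $\theta\neq0$ along a path whose ends are at distance at least $L/4$.*

*Proof.* We build a path of forward steps that depends only on $\mathcal F$. Start at $(0,y_0)$ with $y_0\in Y'$. Having reached $(is,y_i)$, call stage $i$ *successful* if some failed line $(x,y)$ satisfies
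$$is+s/2\le x<(i+1)s,\qquad\operatorname{dist}_H(y,y_i)\le s .$$
If so, choose one such line by a fixed rule, and let $y_{i+1}$ be the neighbor of $y$ on a shortest path to $y_i$. Otherwise let $y_{i+1}=y_i$. Move transversally to $(is,y_{i+1})$, and then longitudinally to $((i+1)s,y_{i+1})$. A stage has at most $2s$ steps.

Take any secure response and write $\Theta_i=\theta(is,y_i)$. By Lemma 11,
$$\Theta_{i+1}-\Theta_i\ge\tfrac q4\,\mathbf 1\{\text{stage }i\text{ is successful}\}-\tfrac q{16}, \tag{9}$$
and throughout stage $i$,
$$\Theta_i-\tfrac q{16}\le\theta\le\Theta_{i+1}+\tfrac q{16}. \tag{10}$$

Each stage examines at least $sw/4$ exposed lines that no earlier stage examined. Given the past, it succeeds with probability at least $1-e^{-1}>0.6$. The successes therefore dominate independent trials with success probability $0.6$. By Hoeffding's inequality, fewer than half of $t$ given consecutive stages succeed with probability at most $e^{-t/50}$.

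Apply this to the $t$ stages on either side of $x=2Ms$, for all $M\le t\le2M$. Outside an event of probability $O(e^{-M/50})$, inequality (9) gives, for all these $t$,
$$\Theta_{2M+t}\ge\Theta_{2M}+tq/16,\qquad\Theta_{2M-t}\le\Theta_{2M}-tq/16 .$$
If $\Theta_{2M}\ge0$, then (10) shows that $\theta>0$ throughout the last $M$ stages. Otherwise $\theta<0$ throughout the first $M$ stages. ∎

*Proof of Theorem 7(a) and (b).* Fix $H$ and let $M\to\infty$. Proposition 12 forces a zone of diameter at least $L/4$, which is linear in $n$. So $\rho_c\le4/(sw)$ for any class containing these networks.

For (a), let $H$ be a $(\nu-1)$-dimensional torus with even side length greater than $2s$. Then $\mathcal G$ has growth $(2\nu3^\nu,\nu)$ and $w=\Theta(s^{\nu-1})$. Hence $\rho_c=O(\varepsilon^{2\nu})$.

For (b), let $H$ be a cubic bipartite graph of girth greater than $2s$. Cubic graphs of arbitrarily large girth exist [17], and we may take a component of the bipartite double cover of one. Then $\mathcal G$ has maximum degree five and $w\ge2^{s-2}$. Hence $\rho_c\le\exp(-\Omega(\varepsilon^{-2}))$. The matching lower bounds were proved in Section VI. ∎

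## VIII. Conclusion

We have shown that line headroom, small reserves and the ability to shed injections suffice for exact localization at equilibrium, on any topology. With bounded degrees, they also allow a small constant fraction of the lines to fail at random while the affected zones keep logarithmic diameter.

The results have limits. They do not confine transients, and a zone may have to shed load. The radius $35/\varepsilon^2$ can exceed the diameter of an existing grid. Theorem 7 shows that its order cannot be improved in the DC model when angles outside the zones must stay fixed, so smaller guaranteed zones would need more information about the network or a weaker notion of localization. Finding such conditions, and confining the transient, are natural next steps.

## Appendix A: AC Power Flow

Let each line $e=(i,j)$ have a complex series admittance $y_e$, with shunts counted as part of the bus injections. For voltages $V\in\mathbb C^n$, the currents and injections are
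$$I_e=y_e(V_i-V_j),\qquad s_j=V_j\sum_{e=\{i,j\}}\overline{y_e(V_j-V_i)},$$
where the sum runs over lines in service. A state is *secure* if $|I_e|\le I_e^{\max}$, each $s_j$ lies in a capability set $\mathcal S_j$, and each $|V_j|$ lies in a prescribed interval containing $1$.

Suppose the secure pre-contingency state is $V_j^{\rm pre}=\exp(u_j+\mathbf i\varphi_j)$ with $u,\varphi$ real. Suppose also that, for some $0<\gamma\le1$, we have $|u_j|\le\gamma$ at all buses and $|\varphi_i-\varphi_j|\le\gamma$ on all lines. The states
$$V^\lambda_j=\exp\big(\lambda(u_j+\mathbf i\varphi_j)\big),\qquad0\le\lambda\le1,$$
wind the network down to zero flow. Let $0<\varepsilon\le1/2$, and replace M1 and M2 by one condition on the intact network.

**M3:** For all $\lambda\in[0,1]$, we have $|I_e(V^\lambda)|+6\varepsilon\gamma|y_e|\le I_e^{\max}$ on every line. At every bus, $\mathcal S_j$ contains the disc of radius $16\varepsilon\gamma\sum_{e\ni j}|y_e|$ about $s_j(V^\lambda)$.

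**Proposition 13.** *Assume M3, and grow the zones as in (4). For every $\mathcal F$, the surviving network has a secure AC state with $V_j=V_j^{\rm pre}$ at every non-interior bus. The zones satisfy Theorem 6(a) and (b).*

*Proof.* Apply Lemma 8 to $\varphi$, and set
$$\lambda_j=1-\sigma_j,\qquad V_j=\exp\big(\lambda_ju_j+\mathbf i(\varphi_j-\theta_j)\big).$$
Outside $S$ we have $V_j=V_j^{\rm pre}$. Every $|V_j|$ lies between $1$ and $|V_j^{\rm pre}|$, so the voltage limits hold. By Lemma 8(c) and $\sigma=1$, the two ends of a failed line have equal voltages. We may thus compute injections in the intact network.

Fix a bus $j$ and put $\alpha=\sigma_j\varphi_j-\theta_j$. Then $V_j=e^{\mathbf i\alpha}V_j^{\lambda_j}$. For each neighbor $i$ we have $V_i=e^{\mathbf i\alpha}V_i^{\lambda_j}e^{\zeta}$, where
$$\zeta=(\sigma_j-\sigma_i)u_i+\mathbf i\big[\theta_j-\theta_i-\sigma_j(\varphi_j-\varphi_i)\big].$$
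Lemma 8 gives $|\zeta|\le\sqrt2\,\varepsilon\gamma\le1/\sqrt2$, and hence $|e^\zeta-1|\le2.1\,\varepsilon\gamma$.

All voltage magnitudes are at most $e^\gamma<2.72$. So each current at $j$ differs from that of $e^{\mathbf i\alpha}V^{\lambda_j}$ by at most $6\varepsilon\gamma|y_e|$. The injection at $j$ differs by at most $16\varepsilon\gamma\sum_{e\ni j}|y_e|$. A common rotation changes neither current magnitudes nor injections, so M3 gives security. The bounds on the zones depend only on $\mathcal G$, $\mathcal F$ and $T$. ∎

## Appendix B: Reserves at Only Some Buses

We return to the DC model. Let $0<\eta\le1$, and suppose every bus is of one of three types.

- *Regulating:* both $d_j=0$ and $d_j=-p_j^{\rm pre}$ have margin $\eta$.
- *Load:* $p_j^{\rm pre}\le-\eta\gamma$, and only shedding is possible, so $0\le d_j\le-p_j^{\rm pre}$.
- *Passive:* $p_j^{\rm pre}=0$, and $d_j$ must be zero.

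**Proposition 14.** *Suppose that degrees are at most $\Delta$, that $1\le B_e\le\kappa$, and that $0$ and $-f_e^{\rm pre}$ have margin $\eta$ on every line. Suppose that, for some integer $\ell\ge1$, every bus is within distance $\ell$ of a regulating bus and every connected set of passive buses has at most $\ell$ buses.*

*Then every $\mathcal F$ has a secure response confined to $R$-dense zones, where $R=O(\eta^{-2})$ with a constant depending only on $\Delta,\kappa,\ell$. Consequently, Theorem 6(b) holds for these zones with this $R$.*

*Proof.* All implied constants depend only on $\Delta,\kappa,\ell$. Let $\varepsilon=c\eta$ for a small constant $c$, and put $T=\lceil16/\varepsilon^2\rceil$ and $\ell'=3\ell+1$. Let $\mathcal F'$ be the set of lines with an end within distance $\ell'$ of an end of a failed line.

Grow zones for $\mathcal F'$ with $T+\ell'$ tokens per line, but form each $\chi_e$ from the first $T$ tokens of $e$. The proofs of Lemmas 4 and 8 are unchanged. Since $S_{e,t+1}$ contains all neighbors of $S_{e,t}$, every bus within distance $\ell'$ of $S$ is interior.

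Apply Lemma 8 to $\mathcal F'$ and $\varphi=-\theta^{\rm pre}$. Put $\Theta=\theta^{\rm pre}+\theta$ and $\lambda=1-\sigma$, and let $\mathcal L$ be the Laplacian of the intact network. Then $\Theta$ is equal at the two ends of each line of $\mathcal F'$, and
$$(\mathcal L\Theta)_j=\lambda_jp_j^{\rm pre}+\xi_j,\qquad\|\xi\|_\infty=O(\varepsilon\gamma).$$
The support of $\xi$ lies within distance one of $S$, and at distance more than $\ell'$ from the ends of failed lines. We correct $\Theta$ in two steps.

First, we remove the error at passive buses. On each connected component $P$ of passive buses, solve $\mathcal Lz=-\xi$ on $P$ with $z=0$ off $P$, and add $z$ to $\Theta$. The entries of the inverse of $\mathcal L$ restricted to $P$ are bounded by effective resistances to the complement of $P$, and hence by $\ell$. So $\|z\|_\infty\le\ell^2\|\xi\|_\infty$. The new error $\xi'$ is $O(\varepsilon\gamma)$, vanishes at passive buses, and is supported within distance $\ell$ of the support of $\xi$.

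Second, we fix the sign of the error at loads. For each load $j$, take a shortest path $j,v_1,\dots,v_m$ to a nearest regulating bus. Let $U$ consist of $v_1,\dots,v_m$ and all passive components that contain or neighbor one of them. It lies within distance $2\ell$ of $j$. Define $z^j$ to be one at $v_m$, zero off $U$, and harmonic on $U\setminus\{v_m\}$.

By the maximum principle, $0\le z^j\le1$. Hence $\mathcal Lz^j\le0$ at all loads. Also $\mathcal Lz^j=0$ at all passive buses, since no passive bus outside $U$ has a neighbor in $U$. Harmonicity gives $z^j(v_t)\ge z^j(v_{t+1})/(\Delta\kappa)$ for $1\le t<m$, so
$$(\mathcal Lz^j)_j\le-(\Delta\kappa)^{-\ell}.$$
Add $\sum_j\alpha_jz^j$ to $\Theta$, where $\alpha_j=-(\Delta\kappa)^\ell|\xi'_j|$ if $\lambda_j\ge1/2$, and $\alpha_j=(\Delta\kappa)^\ell|\xi'_j|$ otherwise.

The injection at a bus $i$ is affected only by the $O(1)$ loads within distance $2\ell+1$. The final error $\xi''$ is therefore $O(\varepsilon\gamma)$. For small $c$, we have $\|\xi''\|_\infty\le\eta\gamma/4$, and Lemma 8(a) gives $|\lambda_j-\lambda_i|<1/4$ for each such load $j$. At a load $i$ there are three cases.

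- If $\lambda_i\ge3/4$, every term $\alpha_j(\mathcal Lz^j)_i$ is nonnegative, and the term $j=i$ is at least $|\xi'_i|$. So $\xi''_i\ge0$.
- If $\lambda_i\le1/4$, the same argument gives $\xi''_i\le0$.
- Otherwise, $\lambda_ip_i^{\rm pre}$ is at least $\eta\gamma/4$ from both ends of $[p_i^{\rm pre},0]$.

In each case, the injection $\lambda_ip_i^{\rm pre}+\xi''_i$ lies in $[p_i^{\rm pre},0]$. Passive injections are zero. Line flows and regulating injections are within $O(\varepsilon\gamma)$ of the interval between zero and their pre-contingency values, so they meet their limits for small $c$.

All corrections are supported within distance $3\ell$ of the support of $\xi$. They are therefore supported on interior buses, and they vanish at the ends of failed lines. The failed lines carry no flow in the corrected state, so removing them changes no injection. The response is secure and confined.

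Finally, Lemma 5 joins any two buses of a zone by a connected set $W$ with $|W|=O(\eta^{-2})\,|W\cap\mathcal F'|$. For each line of $W\cap\mathcal F'$, add a path of length at most $\ell'$ to a failed line, together with that failed line. Each failed line is reached from $O(1)$ lines of $\mathcal F'$. The enlarged set $W'$ thus satisfies $|W'|=O(\eta^{-2})\,|W'\cap\mathcal F|$. Proposition 10 gives the last claim. ∎
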